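\documentclass{article}

\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A Short Proof of the\\ Universal Portfolio Concentration Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to test a candidate mean for bounded observations is to ask how much the best constant bet against it would have earned.
Orabona and Jun proved a time-uniform concentration inequality for this quantity, with a data-dependent penalty that never exceeds $\ln\frac{\sqrt{\pi}\,\Gamma(t+1)}{\Gamma(t+1/2)}$.
The hardest step of their proof, the sharp bound on the penalty, is imported from the analysis of universal portfolio.
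We give a short, self-contained proof of the whole theorem, in which this step becomes a single first derivative: after adding half of Pearson's $\chi^2$ statistic, the oscillating penalty is monotone on each half of $[0,1]$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many sequential procedures need a confidence set for a mean that stays valid however long we keep sampling.
The standard model is a sequence of random variables $X_1, X_2, \dots$ such that
\begin{equation}
\label{eq:assumption}
0\leq X_i\leq 1 \quad\text{and}\quad \E[X_i \mid X_1, \dots, X_{i-1}] = \mu \quad\text{for all } i\geq 1~.
\end{equation}
The main theorem of \citet[Theorem 1]{OrabonaJ21} says that, with probability at least $1-\delta$, the log wealth of the best constant bet on the outcomes $X_i-\mu$ stays below $R_t+\ln\frac1\delta$ at all times $t$.
The penalty $R_t$ is an explicit function of the best bet, and the theorem also bounds it by
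\[
C_t:=\ln\frac{\sqrt{\pi}\,\Gamma(t+1)}{\Gamma(t+1/2)}~.
\]

The probability bound comes from routine manipulations of a mixture martingale.
The bound $R_t\leq C_t$ is more delicate.
As a function of the bet, the penalty has $t+1$ local maxima, and the highest ones equal $C_t$, so nothing can be given away.
The proofs we know first locate these maxima and then compare their heights through a separate inequality.
We do neither.
Our contributions are the following:
\begin{itemize}
\item We exhibit an explicit upper envelope of the penalty that decreases on $(0,1/2]$, increases on $[1/2,1)$, and tends to $C_t$ at both ends (Lemma~\ref{lemma:envelope}). This is the new step.
\item We use it to prove the theorem with its original assumptions and constants, without quoting any regret bound or any inequality for the Gamma function. The only outside facts are Euler's Beta integral, $\Gamma(x+1)=x\Gamma(x)$, $\Gamma(1/2)=\sqrt\pi$, and Ville's inequality.
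\end{itemize}
Section~\ref{sec:rel} reviews the existing proofs and says what we borrow from them, and Section~\ref{sec:def} fixes the notation.
The theorem and the idea are in Section~\ref{sec:main}, the proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} closes with a discussion.

\section{History and Related Work}
\label{sec:rel}

The theorem combines ideas from sequential statistics, portfolio selection, and universal coding, which we trace in turn.

\paragraph{Mixtures, regret, and concentration}
The maximal inequality for non-negative martingales is due to \citet{Ville39}, and its use with mixtures was developed by \citet{Robbins70}.
\citet{RakhlinS17} and \citet{JunO19} derived concentration inequalities from regret bounds.
\citet{OrabonaJ21} applied this principle to the universal portfolio of \citet{Cover91} and \citet{CoverO96}.
We parametrize bets as in their reduction to two stocks, a point of view further developed by \citet{RyuB22}.

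\paragraph{The existing proof}
Leaving aside what is needed only for their algorithms, the proof of \citet{OrabonaJ21} has four ingredients besides this reduction and Ville's inequality:
\begin{enumerate}
\item[(i)] a term-by-term comparison between a constant bet and the mixture (their Theorem 9, which rests on \citealp[Lemma 2]{CoverO96});
\item[(ii)] a ratio test that finds the worst term (their Lemma 3, first item);
\item[(iii)] the location of the local maxima of the resulting penalty (second item);
\item[(iv)] the comparison of these maxima (third item), for which the reader is sent to the proof of \citet[Lemma 4]{CoverO96}.
\end{enumerate}
We keep (i) and (ii), which take a few lines each, and we claim no novelty for them.
Our Lemma~\ref{lemma:envelope} replaces (iii), (iv), and the external proof behind (iv).

\paragraph{The sharp constant}
In the language of coding, (iv) gives the fact that the mixture of \citet{KrichevskyT81} has its largest redundancy on constant strings:
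\begin{equation}
\label{eq:classical}
k\mapsto \frac{k^k\,(t-k)^{t-k}}{\Gamma(k+1/2)\,\Gamma(t-k+1/2)} \quad\text{is maximized over } \{0,\dots,t\} \text{ at } k=0 \text{ and } k=t~.
\end{equation}
This is classical; see \citet{DavissonMPW81} and, for a closely related bound, \citet{WillemsST95}.
We know of three standard routes to it, each with its own auxiliary lemma.
Comparing neighboring values of $k$ requires the monotonicity of $\frac{(k+1)^{k+1}}{k^k(k+1/2)}$.
Proving log-convexity in a real variable $k$ requires the trigamma inequality $(\ln\Gamma)''(x+1/2)\leq 1/x$.
Expanding everything into products requires a combinatorial matching of the factors, as in \citet{CsiszarS04}.
A textbook account of the resulting portfolio bound is in \citet[Chapter 10]{Orabona19}, and recent applications quote it from Cover and Ordentlich \citep[e.g.,][]{LiuDO26,Orabona26}.
Short proofs exist for the uniform mixture \citep[see, e.g.,][]{CoverO96,AgrawalR26,Ramdas26}, but they give a penalty of at least $\ln(t+1)$, while $C_t=\frac12\ln t+O(1)$.

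The device behind our envelope, integrating a sawtooth by parts, is the familiar one from Euler--Maclaurin summation.
We are not aware of an earlier use of it for this regret bound.

\section{Setting and Definitions}
\label{sec:def}

Throughout, $0^0=1$ and $\ln 0=-\infty$.

\paragraph{Constant bets}
For $\mu\in(0,1)$, the map $\beta\mapsto b=\mu+\mu(1-\mu)\beta$ is a bijection from $[-\frac{1}{1-\mu},\frac1\mu]$ to $[0,1]$.
The wealth of the constant bet $\beta$ is
\begin{equation}
\label{eq:wealth}
W_t(b):=\prod_{i=1}^t\bigl(1+\beta(X_i-\mu)\bigr)=\prod_{i=1}^t\left(b\,\frac{X_i}{\mu}+(1-b)\,\frac{1-X_i}{1-\mu}\right)~.
\end{equation}
The two products are equal because their $i$-th factors are affine in $X_i$ and agree at $X_i=0$ and at $X_i=1$.

\paragraph{The mixture}
Let $dF(s)=\frac{ds}{\pi\sqrt{s(1-s)}}$ be the Beta$(1/2,1/2)$ distribution, and set $M_t:=\int_0^1 W_t(s)\,dF(s)$.
For $t\geq1$, $j\in\{0,\dots,t\}$, and $b\in[0,1]$, define
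\begin{equation}
\label{eq:f}
f(b,j,t):=\ln\frac{\pi\, b^j(1-b)^{t-j}\,\Gamma(t+1)}{\Gamma(j+1/2)\,\Gamma(t-j+1/2)}
=\ln\frac{b^j(1-b)^{t-j}}{\int_0^1 s^j(1-s)^{t-j}\,dF(s)},
\end{equation}
where the second equality is Euler's Beta integral.

\paragraph{The penalty}
For $b\in[0,1]$, let
\[
k_t(b):=\lfloor tb+1/2\rfloor \quad\text{and}\quad r_t(b):=f(b,k_t(b),t)~.
\]
The step function $k_t$ jumps from $j-1$ to $j$ at the point $c_j:=\frac{j-1/2}{t}$, for $j=1,\dots,t$.
Since $\Gamma(1/2)=\sqrt\pi$, we have $r_t(0)=r_t(1)=C_t$.

\paragraph{Ville's inequality}
Every non-negative martingale $(Z_t)_{t\geq0}$ with $Z_0=1$ satisfies $\Pr\{\sup_t Z_t\geq 1/\delta\}\leq\delta$ for all $\delta\in(0,1)$ \citep{Ville39}.\footnote{Take $0<a<1/\delta$ and let $\tau$ be the first time that $Z_t>a$. Optional stopping gives $a\Pr\{\tau\leq n\}\leq\E[Z_{\min(\tau,n)}]=1$. Let $n\to\infty$ and then $a\uparrow 1/\delta$.}

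\section{The Concentration Inequality from a Monotone Envelope}
\label{sec:main}

We first state the result, and then explain where the envelope comes from.

\begin{theorem}[{\citealp[Theorem 1]{OrabonaJ21}}]
\label{thm:main}
Fix $\delta\in(0,1)$ and suppose that \eqref{eq:assumption} holds.
Let $\beta^*_t$ be any maximizer of $\sum_{i=1}^t\ln(1+\beta(X_i-\mu))$ over $\beta\in[-\frac{1}{1-\mu},\frac1\mu]$.
Set $b^*_t=\mu+\mu(1-\mu)\beta^*_t$ and $R_t=f(b^*_t,\lfloor tb^*_t+1/2\rfloor,t)$.
Then,
\[
\Pr\left\{\sup_{t\geq1}\left(\max_{\beta\in[-\frac{1}{1-\mu},\frac1\mu]}\ \sum_{i=1}^t\ln\bigl(1+\beta(X_i-\mu)\bigr)-R_t\right)\geq\ln\frac1\delta\right\}\leq\delta,
\]
and $R_t\leq C_t=\ln\frac{\sqrt\pi\,\Gamma(t+1)}{\Gamma(t+1/2)}$ for all $t\geq1$.
\end{theorem}

\paragraph{Derivation of the envelope}
Away from the points $c_j$, the penalty has derivative
\[
r_t'(b)=\frac{k_t(b)-tb}{b(1-b)}~.
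\]
The Gamma functions have disappeared, and the numerator is a sawtooth, which is why $r_t$ oscillates.
This sawtooth has a continuous primitive that never changes sign, namely $-\frac{1}{2t}(k_t(b)-tb)^2$.
Integration by parts then suggests looking at
\begin{equation}
\label{eq:envelope}
\Phi_t(b):=r_t(b)+\frac{(k_t(b)-tb)^2}{2t\,b(1-b)},\qquad 0<b<1~.
\end{equation}
The added term is half of Pearson's $\chi^2$ statistic for $k_t(b)$ successes in $t$ trials, and it fills the valleys of $r_t$.
For example, for $t=2$ and $b=0,\frac14,\frac12$, the values of $r_t$ are about $0.98$, $0.41$, $0.69$, while those of $\Phi_t$ (extended by continuity to $0$) are about $0.98$, $0.74$, $0.69$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proofs}

We use two deterministic lemmas. The first is the ratio test, and the second is the monotonicity of the envelope.

\begin{lemma}
\label{lemma:ratio}
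We have $f(b,j,t)\leq r_t(b)$ for all $b\in[0,1]$ and $j\in\{0,\dots,t\}$. Also, $r_t$ is continuous on $[0,1]$.
\end{lemma}
\begin{proof}
For $b\in(0,1)$ and $1\leq j\leq t$, the identity $\Gamma(x+1)=x\Gamma(x)$ gives
\[
f(b,j,t)-f(b,j-1,t)=\ln\frac{b\,(t-j+1/2)}{(1-b)(j-1/2)}=\ln\frac{b}{1-b}-\ln\frac{c_j}{1-c_j}~.
\]
This difference is non-negative exactly when $b\geq c_j$, that is, when $j\leq k_t(b)$.
So $j=k_t(b)$ maximizes $f(b,j,t)$.
The same is true for $b\in\{0,1\}$, where all the other values are $-\infty$.
Finally, the difference vanishes at $b=c_j$, so consecutive pieces of $r_t$ agree where they meet.
\end{proof}

\begin{lemma}
\label{lemma:envelope}
The function $\Phi_t$ in \eqref{eq:envelope} is nonincreasing on $(0,1/2]$ and nondecreasing on $[1/2,1)$. Moreover, $r_t\leq C_t$ on $[0,1]$.
\end{lemma}
\begin{proof}
The function $\Phi_t$ is continuous, because $r_t$ is continuous and $(k_t(b)-tb)^2$ tends to $1/4$ from both sides of each $c_j$.
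Away from these finitely many points, $k=k_t(b)$ is locally constant, and
\[
\Phi_t'(b)=\frac{k-tb}{b(1-b)}+\left(-\frac{k-tb}{b(1-b)}+\frac{(k-tb)^2\,(2b-1)}{2t\,b^2(1-b)^2}\right)
=\frac{(k-tb)^2}{2t\,b^2(1-b)^2}\,(2b-1)~.
\]
This proves the monotonicity.
The term added in \eqref{eq:envelope} equals $\frac{tb}{2(1-b)}$ near $0$ and $\frac{t(1-b)}{2b}$ near $1$, so at both ends $\Phi_t$ tends to $r_t(0)=r_t(1)=C_t$.
Therefore $r_t\leq\Phi_t\leq C_t$ on $(0,1)$, and $r_t=C_t$ at the endpoints.
\end{proof}

The theorem now follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $R_t=r_t(b^*_t)$, Lemma~\ref{lemma:envelope} gives $R_t\leq C_t$.

For the probability bound, let $\mu\in(0,1)$.
By \eqref{eq:f} and Lemma~\ref{lemma:ratio}, the inequality
\[
P(b)\leq e^{r_t(b)}\int_0^1 P(s)\,dF(s)\qquad\text{for all } b\in[0,1]
\]
holds for each polynomial $P(s)=s^j(1-s)^{t-j}$, $0\leq j\leq t$, and hence for every non-negative combination of them.
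Multiplying out the second product in \eqref{eq:wealth} shows that $W_t$ is such a combination.
Taking $P=W_t$ and $b=b^*_t$, we get
\[
\max_{\beta\in[-\frac{1}{1-\mu},\frac1\mu]}\ \sum_{i=1}^t\ln\bigl(1+\beta(X_i-\mu)\bigr)-R_t=\ln W_t(b^*_t)-r_t(b^*_t)\leq\ln M_t~.
\]
By \eqref{eq:assumption}, for each fixed $b$ the factors in \eqref{eq:wealth} are non-negative and have conditional mean $1$.
So $(W_t(b))_{t\geq0}$ is a non-negative martingale starting at $1$, and by Tonelli's theorem so is $(M_t)_{t\geq0}$.
Ville's inequality applied to $M_t$ gives the claim.

If $\mu\in\{0,1\}$, where $\beta$ ranges over a half-line, then almost surely $X_i=\mu$ for all $i$ and all the sums vanish.
Also, $b^*_t=\mu$ and $R_t=C_t=-\ln\int_0^1 s^t\,dF(s)>0$, so the event has probability zero.
\end{proof}

\begin{remark}[The comparison of the maxima comes for free]
The added term in \eqref{eq:envelope} vanishes at $b=k/t$ (in the limit, for $k=0$ and $k=t$).
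So Lemma~\ref{lemma:envelope} shows that $f(k/t,k,t)$ is nonincreasing in $k$ for $k\leq t/2$ and nondecreasing for $k\geq t/2$.
Thus \eqref{eq:classical} and ingredient (iv), which \citet{OrabonaJ21} also use in their algorithm PRECiSE-CO96, are consequences of the proof above.
\end{remark}

\section{Discussion}
\label{sec:disc}

We have proved the concentration inequality of Orabona and Jun, with its exact penalty and its sharp uniform bound, from one ratio, one derivative, and Ville's inequality.
We end with two questions that the proof raises.

\paragraph{Why is no inequality for the Gamma function needed?}
The bound $R_t\leq C_t$ is a statement about the maximum of $f(b,j,t)$ over both $b$ and $j$.
Maximizing over $b$ first leads to \eqref{eq:classical}, where powers $k^k$ must be weighed against Gamma functions.
Maximizing over $j$ first, which the probability bound requires anyway, leaves a function of $b$ in which the Gamma functions are only the constants that join the pieces continuously.
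They vanish on differentiation.
The Beta$(1/2,1/2)$ mixture puts each joint exactly halfway between consecutive multiples of $1/t$, and this is what makes the $\chi^2$ term continuous too.

\paragraph{What about the other mixtures?}
Our argument is specific to the Beta$(1/2,1/2)$ mixture and to Theorem~\ref{thm:main}.
The law of the iterated logarithm in \citet[Theorem 8]{OrabonaJ21} is a separate result, based on a mixture of \citet{Robbins70}, and we do not treat it here; see \citet{AgrawalR26} for recent work on it.

\end{document}
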